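\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\BB}{\mathbb B}
\newcommand{\UU}{\mathbb U}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Big Steps, No Stopping: Large Learning Rates Make\\ Diffusion Models Generalize under Unlimited Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model that minimizes its training loss reproduces its training set. The usual explanation of generalization is therefore that training stops early, or that the network is too small. We prove that a large learning rate can replace both. We study stochastic gradient descent (SGD) on the denoising loss of $n$ observations in any fixed dimension, for a wide time-conditional two-layer leaky ReLU network whose neurons have fixed directions and trained lengths. If the learning rate exceeds $n^{-1/2}$ by a polylogarithmic factor, then, however long training continues, all but a vanishing fraction of the iterates generate samples close in law to the true distribution. With a smaller learning rate, the same network and algorithm generate copies of the training data. The two regimes are separated by a factor $n^{O(1/d)}$ in dimension $d$. For fully trained networks of any width, we show that plain SGD above the same threshold cannot overfit unless its training loss spikes. The analysis follows the actual discrete iterates, without linearization or injected noise.
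\end{abstract}

\section{Introduction}\label{sec:intro}

Diffusion models generate data by reversing a noising process, using a score function fitted by denoising score matching \citep{vincent,ho}. On a finite sample, the exact solution of this fitting problem is useless, since it sends the sampler back to the training points. Such \emph{memorization} does occur \citep{carlini,gu}, but far less often than the size of the networks would permit.

\citet{wu} proposed the learning rate as a cause. For one-dimensional data and a fixed small noise level, they showed that a minimum which is linearly stable for SGD with a large learning rate cannot be arbitrarily close to the empirical optimal score. This is a statement about what is not learned, and it does not describe the generated samples. Their paper closes by asking about higher dimensions, about the role of the sample size, and about whether a large learning rate improves generation. \citet{marion} later observed such an improvement in experiments. They found that it appears along the trajectory rather than at convergence, and listed a theory of these intermediate iterates as an open problem.

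\paragraph{Contributions.} We answer these questions for two-layer networks. The starting point is that one network serves all noise levels. At high noise the denoising loss cannot vanish, so the stochastic gradients remain noisy whatever the network does (Section~\ref{sec:setup}). This noise shrinks the neurons as an $\ell_1$ penalty of strength proportional to the learning rate $\eta$ would. Fitting the sample rather than the distribution requires an $\ell_1$ norm of about $\sqrt n$ (Section~\ref{sec:cost}). The outcome of training is therefore governed by $\eta\sqrt n$ (Section~\ref{sec:main}).

\begin{theorem}[informal]\label{thm:informal}
Draw $n$ points from a compactly supported density on $\R^d$ with finite Fisher information. Train the neuron lengths of a sufficiently wide two-layer network by SGD with learning rate $\eta=n^{-b}$, $b>0$, for any number $K\geqslant\eta^{-7}$ of steps. Run the sampler down to a noise level just below the typical spacing $n^{-1/d}$ of the data. Then, for all but a vanishing fraction of the $K$ iterates:
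\begin{itemize}
\item if $b<1/2$, the generated distribution is close to the true one in total variation;
\item if $b>1/2+3/d$, the generated sample is a near copy of a training point.
\end{itemize}
\end{theorem}

There is no upper bound on $K$, no weight decay, and no constraint on the weights. The second statement shows that the network is able to memorize, so the first is due to the learning rate alone. To our knowledge, this is the first proof that a diffusion model with the capacity to memorize keeps generalizing under unlimited, unpenalized training.

Theorem~\ref{thm:informal} concerns neurons with fixed directions, and SGD has two safeguards against divergence that are rarely triggered. Theorem~\ref{thm:full} removes both restrictions and proves a weaker conclusion at the same threshold. When all weights are trained by plain SGD, the test loss exceeds the training loss by at most $1/(\eta\sqrt n)$, up to logarithms, except at a number of iterates controlled by the number of loss spikes.

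\section{Related work}\label{sec:related}

\paragraph{Learning rates and stable minima.} Linear stability bounds the sharpness of a minimum, and hence the regularity of a shallow network \citep{mulayoff}. This yields generalization bounds in regression \citep{qiao,liang}, and \citet{wu} brought the method to score matching. These results are conditional on reaching a flat point. Our Theorem~\ref{thm:full} is a nonlinear counterpart of their reasoning. Theorems~\ref{thm:oracle} and~\ref{thm:main} start from initialization and assume neither convergence nor a good fit.

\paragraph{Generalization and memorization in diffusion models.} Statistical guarantees typically concern empirical risk minimizers in classes of controlled capacity \citep{oko,liu}, or early-stopped gradient descent \citep{han}. \citet{strasman} study the convergence of SGD on score matching objectives. \citet{bonnaire} and \citet{favero} found that memorization begins after a training time proportional to $n$; see also \citet{urfin} and \citet{latourelle}. We identify a regime in which memorization never takes over. \citet{farghly} show that sharing a model across noise levels regularizes the objective. We use sharing differently, as a source of gradient noise.

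\paragraph{Gradient noise and sparsity.} The idea that label noise induces sparsity in quadratic parametrizations comes from \citet{blanc}, \citet{haochen} and especially \citet{pillaud}. The latter relate a continuous-time model with injected noise to a weighted Lasso, under conditions on the design. \citet{andriushchenko} argue that large steps create such noise spontaneously, and \citet{berthier} connects diagonal networks to the Lasso path. We need a discrete-time statement for state-dependent noise and arbitrarily correlated features, uniform in time. Its proof uses the averaging inequality of \citet{cutkosky} and an entropic regret argument in the manner of \citet{amid}.

\section{Diffusion models and score matching in brief}\label{sec:background}

\paragraph{Data and conventions.} Let $p$ be a distribution on the closed unit ball $\BB$ of $\R^d$, with nonsingular covariance $\Sigma$. Let $x_1,\dots,x_n$ be an i.i.d.\ sample, with empirical measure $\hat p$ and empirical covariance $\Sigma_n$. Diffusion times range over $[\delta,T]$, where $0<\delta\leqslant1/2$ and $T=\log n$. We put $L_0=\log(n/\delta)$.

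Positive constants $c,C$ depend only on $p$ (hence on $d$) and on the activation, and may change from line to line. All statements assume that $n$ exceeds such a constant. In particular, constants may be absorbed into a factor $L_0$. We do not optimize logarithmic factors.

\paragraph{Risks.} Set $\mu_t=e^{-t}$, $\sigma_t=\sqrt{1-e^{-2t}}$ and $\Lambda=\int_\delta^T\sigma_t^{-2}dt$, so that $1\leqslant\Lambda\leqslant L_0$. For a distribution $\nu$ on $\BB$, let $\nu_t$ be the law of $Y_t=\mu_tX+\sigma_t\xi$, where $X\sim\nu$ and $\xi$ is an independent standard Gaussian. The score is $s^\nu(y,t)=\nabla\log\nu_t(y)$, and we write $\|s\|_\nu^2=\int_\delta^T\E|s(Y_t,t)|^2dt$. The denoising risk, centered to vanish at $s=0$, is
\[
\cR_\nu(s)=\int_\delta^T\E\big[|s(Y_t,t)+\xi/\sigma_t|^2-|\xi/\sigma_t|^2\big]dt .
\]
For $s$ Lipschitz in $y$, Gaussian integration by parts and the formula $s^\nu(Y_t,t)=-\E[\xi\mid Y_t]/\sigma_t$ give
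\begin{equation}\label{eq:risk}
\cR_\nu(s)=\|s\|_\nu^2+2\int_\delta^T\E\dv s(Y_t,t)\,dt=\|s-s^\nu\|_\nu^2-\|s^\nu\|_\nu^2,
\qquad \|s^\nu\|_\nu^2\leqslant d\Lambda .
\end{equation}
The test risk is $\cR=\cR_p$ and the training risk is $\cR_n=\cR_{\hat p}$. The latter is minimized by the \emph{empirical optimal score} $s^{\hat p}$. By \eqref{eq:risk},
\begin{equation}\label{eq:bounded}
\cR_n(s)\leqslant d\Lambda\quad\Longrightarrow\quad\|s\|_{\hat p}\leqslant3\sqrt{d\Lambda}.
\end{equation}

\paragraph{Sampling.} Let $q[s]$ be the law at time $T-\delta$ of the process
\[
dZ_t=\big(Z_t+2s(Z_t,T-t)\big)dt+\sqrt2\,dW_t,\qquad Z_0\sim\mathcal N(0,I).
\]
The standard Girsanov bound \citep{song,chen} states that $\KL(\nu_\delta\|q[s])$ is at most $\|s-s^\nu\|_\nu^2+\KL(\nu_T\|\mathcal N(0,I))$. It applies here because all our drifts are Lipschitz with linear growth in $y$, uniformly in $t$. Convexity of $\KL$ bounds the last term by $Ce^{-2T}$, so
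\begin{equation}\label{eq:girsanov}
\KL(\nu_\delta\|q[s])\leqslant\cR_\nu(s)-\cR_\nu(s^\nu)+Cn^{-2}.
\end{equation}
Generalization means $q[s]\approx p_\delta$, and memorization means $q[s]\approx\hat p_\delta$. If $p$ has a density and $n\delta^{d/2}\to0$, these two targets are asymptotically singular. The cutoff $\delta$ then provides no useful smoothing.

\section{Network class, training algorithms, and gradient noise}\label{sec:setup}

\paragraph{Model.} Let $\phi(u)=\max(u,\alpha u)$ be the leaky ReLU, with $0<\alpha<1$. Time is encoded by the angle $\vartheta_t=\arccos\mu_t$. The networks are
\[
s_\theta(y,t)=\sum_{\ell=1}^m a_\ell\,\phi(w_\ell\cdot z),\qquad z=(y,\vartheta_t,1),\qquad a_\ell\in\R^d,\quad w_\ell\in\R^{d+2}.
\]
The path norm of $\theta=(a_\ell,w_\ell)_{\ell\leqslant m}$ is $V(\theta)=\sum_\ell|a_\ell||w_\ell|$.

\paragraph{Training.} Each step independently draws a uniform index $i$, a standard Gaussian $\xi$, and a time $t\in[\delta,T]$ with density $1/(\Lambda\sigma_t^2)$. This is uniform sampling of the log signal-to-noise ratio \citep{kingma}. The step follows the gradient of the usual noise prediction loss $|r|^2/2$, where
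\[
Y=\mu_tx_i+\sigma_t\xi,\qquad r=\sigma_ts_\theta(Y,t)+\xi,\qquad\text{so that}\qquad\E|r|^2=d+\cR_n(s_\theta)/\Lambda .
\]
We write $s_k=s_{\theta_k}$ and $q_k=q[s_k]$, and consider two algorithms.

\emph{Plain SGD} trains all weights by $\theta_{k+1}=\theta_k-\eta\nabla_\theta(|r_k|^2/2)$, with any convention $\phi'(0)\in[\alpha,1]$.

\emph{Radial SGD} trains the lengths $|a_\ell|$ and $|w_\ell|$. The directions $\bar a_\ell,\bar w_\ell$ are drawn independently and uniformly on their unit spheres and then kept fixed. The two lengths of a neuron start equal, and the gradient updates keep them equal. Put $\beta_\ell=|a_\ell||w_\ell|$ and $\psi_\ell=\bar a_\ell\phi(\bar w_\ell\cdot z)$. The network is then $s_\beta=\sum_\ell\beta_\ell\psi_\ell$, its path norm is $|\beta|_1$, and a gradient step on the lengths reads
\begin{equation}\label{eq:radial}
\beta_{k+1,\ell}=\beta_{k,\ell}(1-\eta_k\gamma_{k,\ell})^2,\qquad\gamma_{k,\ell}=\sigma_{t_k}\psi_\ell(Y_k,t_k)\cdot r_k .
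\end{equation}
We use the small initialization $\beta_{0,\ell}=(mn)^{-5}$, set
\[
L=\log\frac{mn}{\delta\eta},
\]
and assume $\eta\leqslant L^{-4}$. Two safeguards prevent divergence over an infinite run. A draw with $|\xi_k|>L$ is discarded, which we express by setting $r_k=0$. In addition, the step size is
\[
\eta_k=\min\big\{\eta,\ 1/(L^4|\beta_k|_1)\big\}.
\]
Step $k$ is \emph{capped} if $\eta_k<\eta$. The cap does not constrain the weights, and we will show that it is rarely active. On a retained draw, $|\psi_\ell|\leqslant|z|\leqslant2L$, so
\begin{equation}\label{eq:crude}
|\gamma_{k,\ell}|\leqslant2L|r_k|,\qquad|r_k|\leqslant2L|\beta_k|_1+L,\qquad|\eta_k\gamma_{k,\ell}|\leqslant1/2 .
\end{equation}
In particular, the lengths stay positive.

\paragraph{Gradient noise never vanishes.} For $t\in[1,2]$, the input $Y$ does not reveal which $x_i$ produced it. No network can therefore make the residual $r$ small. Let $\UU$ be the uniform law of $(i,Y,t)$ on $\{1,\dots,n\}\times\BB\times[1,2]$.

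\begin{proposition}\label{prop:noise}
Assume $\Sigma_n\succeq\Sigma/2$. The law of an SGD draw $(i,Y,t)$ dominates $(c/\Lambda)\UU$. Moreover, for every network and all positive semidefinite matrices $A,W$,
\[
\UU\big(r^\top Ar\geqslant c\tr A\ \text{ and }\ z^\top Wz\geqslant c\tr W\big)\geqslant c .
\]
\end{proposition}

The assumption holds with probability at least $1-1/n$ by Hoeffding's inequality. All proofs, except that of Corollary~\ref{cor:phase}, are in the Appendix.

\section{The cost of fitting a score}\label{sec:cost}

We first show that a path norm well below $\sqrt n$ is too small to overfit, for any polynomially small $\delta$.

\begin{proposition}\label{prop:gap}
\textnormal{(a)} With probability at least $1-2/n$, every network, of any width, with $\cR_n(s_\theta)\leqslant d\Lambda$ and $V(\theta)\leqslant\sqrt n/L_0^3$ satisfies
\[
\cR(s_\theta)\leqslant\cR_n(s_\theta)+L_0^3V(\theta)/\sqrt n .
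\]
\textnormal{(b)} Let $\theta$ be independent of the sample, with $\|s_\theta-s^p\|_p\leqslant1$ and $V(\theta)\leqslant\sqrt n$. With probability at least $1-1/n$, $\cR_n(s_\theta)\leqslant\cR(s_\theta)+L_0^3V(\theta)/\sqrt n$.
\end{proposition}

In the other direction, the cost of representing a score is controlled by the square root of the size of the support. Let $N_\nu(h)$ be the least number of balls of radius $h$ that cover the support of $\nu$, and let $J(\nu_t)=\E|s^\nu(Y_t,t)|^2$ be the Fisher information.

\begin{proposition}\label{prop:approx}
Let $m\geqslant m_0:=(n/\delta)^{(d+2)(2d+1)}$. With probability at least $1-1/n$ over the directions, for every distribution $\nu$ on $\BB$ and every $t_0\in[\delta,1/2]$, there is $\beta\in\R_+^m$ such that
\[
|\beta|_1\leqslant L_0^C\,N_\nu(\sqrt{t_0})^{1/2}\,t_0^{-3/2},
\qquad
\|s_\beta-s^\nu\|_\nu^2\leqslant2\int_\delta^{t_0}J(\nu_t)\,dt+\frac Cn .
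\]
\end{proposition}

With $\nu=\hat p$ and $t_0=\delta$, a path norm of $L_0^C\sqrt n\,\delta^{-3/2}$ suffices to represent the empirical optimal score. A small $\ell_1$ penalty should thus allow memorization, while a penalty above $n^{-1/2}$ should exclude it. It remains to show that SGD supplies such a penalty.

\section{Implicit regularization and generalization}\label{sec:main}

Conditionally on the sample and the directions, define the convex quadratic function
\[
Q(\beta)=\tfrac12\E\big[\mathbf 1_{|\xi|\leqslant L}\big(|\sigma_ts_\beta(Y,t)+\xi|^2-|\xi|^2\big)\big].
\]
Up to a negligible truncation error, this is $\cR_n(s_\beta)/(2\Lambda)$. The conditional mean of $\gamma_k$ is exactly $\nabla Q(\beta_k)$. The next proposition is the core of the analysis. It says that SGD ignores any improvement of the training risk that is too expensive in path norm.

\begin{proposition}\label{prop:dynamics}
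Fix the directions and a sample with $\Sigma_n\succeq\Sigma/2$, and let $\lambda=\eta/(32L^2)$. Suppose that $Q_*\leqslant0$ and $\beta^\circ\in\R^m_+$ satisfy
\begin{equation}\label{eq:hyp}
Q(\beta)\geqslant Q_*-\tfrac\lambda2|\beta|_1\quad\text{for all }\beta\in\R_+^m,
\end{equation}
and $\Delta:=Q(\beta^\circ)-Q_*+\eta(1+|\beta^\circ|_1)\leqslant L^{-18}$. Put $E_k=Q(\beta_k)-Q_*+\eta|\beta_k|_1\geqslant0$. Then, with probability at least $1-4/n$, radial SGD satisfies, for all $K\geqslant\eta^{-7}$,
\[
\#\{k<K\text{ capped}\}+\sum_{k<K\text{ uncapped}}E_k\leqslant CL^{10}\Delta K .
\]
\end{proposition}

The level $Q_*$ need not be the minimum of $Q$. When $\eta\sqrt n$ is large, Proposition~\ref{prop:gap} allows us to place it at the risk of the \emph{true} score. This gives an oracle inequality in terms of
\[
\cA_\nu(\eta)=\min_{\beta\in\R_+^m}\big\{\|s_\beta-s^\nu\|_\nu^2+\eta(1+|\beta|_1)\big\},
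\qquad
\mathrm{Err}_K(\nu)=\frac1K\sum_{k<K}\min\big\{1,\KL(\nu_\delta\|q_k)\big\}.
\]

\begin{theorem}\label{thm:oracle}
Run radial SGD with any width $m$. Let either $\nu=p$ and $\eta\geqslant L^6/\sqrt n$, or $\nu=\hat p$. With probability at least $1-C/n$,
\[
\sup_{K\geqslant\eta^{-7}}\mathrm{Err}_K(\nu)\leqslant L^{19}\big(\cA_\nu(\eta)+n^{-2}\big).
\]
The same bound holds for the proportion of capped steps among the first $K$.
\end{theorem}

This theorem does not require $p$ to have a density. If the true score is approximated with squared error $V/\sqrt n$ by a network $s_\beta$ of path norm $V\geqslant1$, the smallest admissible learning rate gives an error of $V/\sqrt n$, up to logarithms. Together with Proposition~\ref{prop:approx}, it yields our main result.

\begin{theorem}\label{thm:main}
Assume that $p$ has a density on $\R^d$ with finite Fisher information, and run radial SGD with $m\geqslant m_0$. With probability at least $1-C/n$, for all $K\geqslant\eta^{-7}$:
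\begin{enumerate}
\item[\textnormal{(i)}] \textnormal{(Generalization)} if $\eta\geqslant L^6/\sqrt n$, then $\mathrm{Err}_K(p)\leqslant L^C\eta^{4/(d+10)}$;
\item[\textnormal{(ii)}] \textnormal{(Memorization)} in all cases, $\mathrm{Err}_K(\hat p)\leqslant L^C\big(\eta\sqrt n\,\delta^{-3/2}+n^{-1}\big)$.
\end{enumerate}
\end{theorem}

The summands of $\mathrm{Err}_K$ are nonnegative, so the bounds also hold, up to a factor two, over the second half of any run. They are not carried by the early iterates. The following corollary is the precise form of Theorem~\ref{thm:informal}.

\begin{corollary}\label{cor:phase}
In Theorem~\ref{thm:main}, take $\delta=n^{-a}$ with $a>2/d$, $\eta=n^{-b}$ with $b>0$, and $m=\lceil m_0\rceil$. Let $\mathcal M$ be the set of points within distance $\sqrt\delta\log n$ of the sample. The following limits hold in probability as $n\to\infty$, uniformly over $K\geqslant\eta^{-7}$.
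\begin{enumerate}
\item[\textnormal{(i)}] If $b<1/2$, then $\frac1K\sum_{k<K}\TV(q_k,p)\to0$ and $\frac1K\sum_{k<K}q_k(\mathcal M)\to0$.
\item[\textnormal{(ii)}] If $b>(1+3a)/2$, then $\frac1K\sum_{k<K}q_k(\mathcal M)\to1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $L=O(\log n)$. The inequalities of Pinsker and Jensen give $\frac1K\sum_{k<K}\TV(q_k,\nu_\delta)\leqslant\mathrm{Err}_K(\nu)^{1/2}$. By Theorem~\ref{thm:main}, this tends to zero for $\nu=p$ in case (i) and for $\nu=\hat p$ in case (ii). The volume of $\mathcal M$ is at most $Cn\delta^{d/2}\log^dn\to0$. As $p$ has a density, $p(\mathcal M)\to0$ and $\TV(p_\delta,p)\to0$, which proves (i). Finally, $|\mu_\delta x_i+\sigma_\delta\xi-x_i|\leqslant\delta+\sqrt{2\delta}|\xi|$, so $\hat p_\delta(\mathcal M)\to1$, which proves (ii).
\end{proof}

Since $a$ may be arbitrarily close to $2/d$, no exponent larger than $1/2$ guarantees generalization in all dimensions.

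\paragraph{Training all the weights.} The threshold $n^{-1/2}$ also protects networks that learn their features. Call $k$ a \emph{spike} if $\cR_n(s_k)>d\Lambda$, that is, if the expected loss $\E|r|^2$ is more than twice that of the zero network. Let $S_K$ be the number of spikes among $0,\dots,K$.

\begin{theorem}\label{thm:full}
Run plain SGD with any width, any initialization independent of the SGD draws, and $L_0^{2d+7}/\sqrt n\leqslant\eta\leqslant L_0^{-4}$. With probability at least $1-C/n$, for every $K$, all but at most $L_0^2(S_K+L_0)$ of the iterates $k<K$ satisfy
\begin{equation}\label{eq:full}
\cR(s_k)\leqslant\cR_n(s_k)+\frac{L_0^{2d+7}}{\eta\sqrt n}.
\end{equation}
If $p$ has finite Fisher information, these iterates also satisfy $\cR_n(s_k)-\cR_n(s^{\hat p})\geqslant\log\frac{1}{n\delta^{d/2}}-C$.
\end{theorem}

A run without spikes thus contains at most $L_0^3$ overfitting iterates, whatever its length. By \eqref{eq:girsanov}, any other iterate whose training risk is at most $\cR(s^p)+\varepsilon$ has $\KL(p_\delta\|q_k)\leqslant\varepsilon+2L_0^{2d+7}/(\eta\sqrt n)$. The last assertion of the theorem is the analogue of the main result of \citet{wu}. Their lower bound on the excess risk tends to zero with the noise level, whereas this one diverges as $n\delta^{d/2}\to0$.

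\section{Conclusion}\label{sec:conclusion}

The gradient noise of denoising score matching, amplified by a large learning rate, is enough to make a two-layer diffusion model learn the data distribution and keep it. Up to logarithms, a sample of size $\eta^{-2}$ suffices to rule out lasting memorization.

Several limitations remain. For fully trained networks, we prove neither that the training risk becomes small nor that spikes are rare. The guarantees cover most iterates rather than each of them, and the sampler is not discretized. Constants, some logarithmic exponents and the width $m_0$ depend on $d$. We do not claim that the rate in Theorem~\ref{thm:main}(i) is minimax, and the range $1/2\leqslant b\leqslant1/2+3/d$ is undecided. Finally, the proofs use the leaky activation to expose every neuron to the noise. It would be valuable to know what plays this role in ReLU networks and in deep architectures.

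\newpage
\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

\paragraph{Organization of the Appendix.} Appendix~\ref{apx:aux} contains a Fourier estimate for scores and a one-step instability result for plain SGD. Appendix~\ref{apx:proofs} proves the statements of the main text in order. We repeatedly use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $M$ with probability at most $1/M$.

\section{Auxiliary results}\label{apx:aux}

\begin{lemma}\label{lem:fourier}
Let $\nu$ be a distribution on $\BB$, $t_0\in[\delta,1/2]$, $h=\sqrt{t_0}$ and $N=N_\nu(h)$. There is a smooth compactly supported $F:\R^{d+1}\to\R^d$ such that, with $F$ evaluated at $(y,\vartheta_t)$,
\[
\int(1+|\omega|)^2|\widehat F(\omega)|\,d\omega\leqslant L_0^C\sqrt N\,h^{-3},
\qquad
\|F-s^\nu\|_\nu^2\leqslant\int_\delta^{t_0}J(\nu_t)\,dt+\frac1n .
\]
\end{lemma}

\begin{proof}
\emph{Derivatives.} For $\vartheta\in(0,2]$, let
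\[
u=\frac{y-x\cos\vartheta}{\sin\vartheta},\qquad G(y,\vartheta)=\int e^{-|u|^2/2}\,\nu(dx),
\]
so that $s^\nu(y,t)=\nabla_y\log G(y,\vartheta_t)$. Write $\partial^k$ for any derivative of order $k\geqslant1$ in $(y,\vartheta)$. We have $\nabla_yu=I/\sin\vartheta$, $\partial_\vartheta u=x-u\cot\vartheta$ and $\sin\vartheta\geqslant c\vartheta$. By induction, $|\partial^ku|\leqslant C_k(1+|u|)\vartheta^{-k}$, and hence
\[
|\partial^ke^{-|u|^2/2}|\leqslant C_k\vartheta^{-k}(1+|u|)^{2k}e^{-|u|^2/2}.
\]
Suppose that $G\geqslant e^{-2L_0^2}$. For $|u|>4L_0$, we have $(1+|u|)^{2k}e^{-|u|^2/2}\leqslant C_ke^{-4L_0^2}\leqslant C_kG$. Splitting the integral at $|u|=4L_0$ gives $|\partial^kG|\leqslant C_kL_0^{2k}\vartheta^{-k}G$. Therefore
\begin{equation}\label{eq:logder}
|\partial^k\log G|\leqslant C_kL_0^{2k}\vartheta^{-k}\qquad\text{on }\{G\geqslant e^{-2L_0^2}\}.
\end{equation}

\emph{Construction.} Fix smooth functions $\kappa_1,\kappa_2,\kappa_3:\R\to[0,1]$ as follows: $\kappa_1$ is $0$ below $-2$ and $1$ above $-1$; $\kappa_2$ is $0$ below $1/2$ and $1$ above $1$; $\kappa_3$ is $1$ below $\pi/2$ and $0$ above $2$. Define
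\[
F=\kappa_1(L_0^{-2}\log G)\,\kappa_2(\vartheta/h)\,\kappa_3(\vartheta)\,\nabla_y\log G,
\]
extended by zero. Let $h_j=2^jh$, and define $F_j$ by replacing $\kappa_2(\vartheta/h)$ with $\kappa_2(\vartheta/h_j)-\kappa_2(\vartheta/h_{j+1})$. Then $F=\sum_{j\geqslant0}F_j$, and $F_j=0$ for $h_j>4$.

On the support of $F_j$, we have $\vartheta\in[h_j/2,2h_j]$, and $|u|\leqslant2L_0$ for some $x$ in the support of $\nu$. Thus $y$ is within $CL_0h_j$ of that support, and the support of $F_j$ has volume at most $CNL_0^dh_j^{d+1}$. By \eqref{eq:logder}, the derivatives up to order $d+3$ of $v\mapsto F_j(h_jv)$ are bounded by $L_0^C/h_j$. This rescaled function therefore has $H^{d+3}(\R^{d+1})$ norm at most $L_0^C\sqrt N/h_j$. By Cauchy--Schwarz, the $H^{d+3}$ norm controls the weighted Fourier integral in the statement. Undoing the scaling costs a factor $Ch_j^{-2}$. Summing over $j$ proves the first bound.

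\emph{Error.} We have $|F-s^\nu|\leqslant|s^\nu|$ everywhere. If $t\geqslant t_0$, then $\vartheta_t\geqslant\sigma_t\geqslant h$, so $F=s^\nu$ unless $G<e^{-L_0^2}$. The density of $Y_t$ is $(2\pi\sigma_t^2)^{-d/2}G$. The event $G(Y_t,\vartheta_t)<e^{-L_0^2}$ thus has probability at most
\[
\mathbb P(|\xi|>L_0)+CL_0^d\delta^{-d/2}e^{-L_0^2}\leqslant Ce^{-L_0^2/4}.
\]
Since $\E|s^\nu(Y_t,t)|^4\leqslant\E|\xi|^4/\sigma_t^4$, its contribution is at most $C\Lambda e^{-L_0^2/8}\leqslant1/n$.
\end{proof}

\begin{lemma}\label{lem:spike}
Assume $\Sigma_n\succeq\Sigma/2$ and $\eta\leqslant L_0^{-4}$. Let $\theta$ satisfy $\cR_n(s_\theta)\leqslant d\Lambda$ and $\eta|\theta|^2\geqslant L_0^{2d+4}$. With probability at least $c/\Lambda$, one step of plain SGD produces $\theta'$ with $\cR_n(s_{\theta'})>d\Lambda$.
\end{lemma}

\begin{proof}
The density $\hat p_t(y)$ is at least $c$ on $2\BB\times[1,2]$, so every $f$ satisfies
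\begin{equation}\label{eq:lebesgue}
\|f\|_{\hat p}^2\geqslant c\int_{2\BB\times[1,2]}|f|^2\,dy\,dt .
\end{equation}
Together with \eqref{eq:bounded}, this gives $\E_\UU|r|^2\leqslant C\Lambda$, and hence $\UU(|r|>L_0)\leqslant C/L_0$.

Apply Proposition~\ref{prop:noise} with $W=\sum_\ell w_\ell w_\ell^\top$ and $A=\sum_\ell a_\ell a_\ell^\top$, or $A=I$ if this sum vanishes. Note that $r^\top Ar\geqslant c\tr A$ forces $|r|^2\geqslant c$. With probability at least $c/\Lambda$, the draw therefore satisfies $(Y,t)\in\BB\times[1,2]$, $|r|\leqslant L_0$, and
\[
\Gamma:=\sum_\ell\big[(a_\ell\cdot r)^2+|r|^2(w_\ell\cdot z)^2\big]\geqslant c|\theta|^2 .
\]
Fix such a draw. Each neuron is updated by
\[
a'=a-\eta\sigma_t\phi(w\cdot z)\,r,\qquad w'=w-\eta\sigma_t(a\cdot r)\phi'(w\cdot z)\,z .
\]
Let $z'$ be the input associated with a point of $2\BB\times[1,2]$, and suppose $|z'-z|\leqslant L_0^{-3}$. Then $z\cdot z'\geqslant1/2$, and
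\[
r\cdot\big[a'\phi(w'\cdot z')-a\phi(w\cdot z')\big]
=(a\cdot r)\big[\phi(w'\cdot z')-\phi(w\cdot z')\big]-\eta\sigma_t|r|^2\phi(w\cdot z)\phi(w'\cdot z').
\]
All slopes of $\phi$ lie in $[\alpha,1]$, so the first term is at most $-\eta\sigma_t\alpha^2(a\cdot r)^2/2$. In the second term, we use $|\phi(w'\cdot z')-\phi(w\cdot z)|\leqslant L_0^{-3}|w|+C\eta L_0|a|$. Summing over neurons,
\[
r\cdot(s_{\theta'}-s_\theta)(z')\leqslant-\eta\sigma_t\big[\alpha^2\Gamma/2-CL_0^2(L_0^{-3}+\eta L_0)|\theta|^2\big]\leqslant-c\eta|\theta|^2 .
\]
Thus $|s_{\theta'}-s_\theta|\geqslant c\eta|\theta|^2/L_0$ on a subset of $2\BB\times[1,2]$ of volume at least $cL_0^{-3(d+1)}$. By \eqref{eq:lebesgue}, $\|s_{\theta'}-s_\theta\|_{\hat p}\geqslant cL_0^2>6\sqrt{d\Lambda}$. The conclusion follows from \eqref{eq:bounded}.
\end{proof}

\section{Proofs of the main results}\label{apx:proofs}

\subsection{Proof of Proposition~\ref{prop:noise}}

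Given $i$, the pair $(Y,t)$ has density $(\Lambda\sigma_t^2)^{-1}(2\pi\sigma_t^2)^{-d/2}\exp(-|y-\mu_tx_i|^2/(2\sigma_t^2))$. This is at least $c/\Lambda$ on $\BB\times[1,2]$, which proves the domination.

We use twice the following fact: if $0\leqslant U\leqslant M\,\E U$, then $U\geqslant\E U/2$ with probability at least $1/(2M)$. Under $\UU$, the coordinates of $z$ are bounded and linearly independent functions. Hence $z^\top Wz\leqslant C\tr W$ and $\E_\UU z^\top Wz\geqslant c\tr W$, so the event on $z$ has probability at least $c$.

Given $(Y,t)$, the index $i$ is still uniform under $\UU$. Since $\xi=(Y-\mu_tx_i)/\sigma_t$, we may write $r=\bar r-(\mu_t/\sigma_t)(x_i-\bar x)$. Here $\bar x$ is the sample mean, $\bar r$ does not depend on $i$, and $c\leqslant\mu_t/\sigma_t\leqslant1$. Consequently
\[
\E_i\,r^\top Ar\geqslant\bar r^\top A\bar r+c\tr A,
\qquad
r^\top Ar\leqslant2\bar r^\top A\bar r+8\tr A\leqslant C\,\E_i\,r^\top Ar .
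\]
The event on $r$ thus has conditional probability at least $c$. \qed

\subsection{Proof of Proposition~\ref{prop:gap}}

(a) Let $\mathcal G$ be the class of functions $g(x)=\sum_\ell c_\ell\phi(v_\ell\cdot(x,1))$ on $\BB$ with $\sum_\ell|c_\ell||v_\ell|\leqslant1$. These functions are bounded by $\sqrt2$. By convexity and the contraction inequality, the Rademacher complexity of $\mathcal G$ is at most $C/\sqrt n$ on every sample. For a class with these two properties, Theorem~1 of \citet{srebro}, applied to the loss $u\mapsto u^2$, states that with probability at least $1-1/n$, all $g\in\mathcal G$ satisfy
\[
\E_pg^2\leqslant\E_{\hat p}g^2+C\big(\varepsilon_0(\E_{\hat p}g^2)^{1/2}+\varepsilon_0^2\big),
\qquad\varepsilon_0=(\log n)^{3/2}/\sqrt n .
\]
In particular, $\|g\|_{L^2(p)}\leqslant\|g\|_{L^2(\hat p)}+C\varepsilon_0$.

Write $s=s_\theta$ and $V=V(\theta)$. For fixed $(t,\xi)$, the $j$th coordinate of $x\mapsto s(\mu_tx+\sigma_t\xi,t)$ belongs to $(3+|\xi|)V_j\,\mathcal G$, where $V_j=\sum_\ell|a_{\ell j}||w_\ell|$ and $\sum_jV_j^2\leqslant V^2$. Minkowski's inequality in $(j,t,\xi)$ gives
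\[
\|s\|_p\leqslant\|s\|_{\hat p}+\varepsilon V,\qquad\varepsilon=C(\log n)^2/\sqrt n .
\]
Next, denoting by $w_\ell^y$ the first $d$ coordinates of $w_\ell$, almost everywhere
\[
\dv s=\sum_\ell(a_\ell\cdot w_\ell^y)\big(\alpha+(1-\alpha)\mathbf 1_{w_\ell\cdot z>0}\big).
\]
For fixed $(t,\xi)$, each indicator is that of a half-space in $x$. By the Vapnik--Chervonenkis inequality, with probability at least $1-1/n$, the measures $p$ and $\hat p$ differ by at most $C\sqrt{\log n/n}$ on all half-spaces. The two integrals of $\dv s$ in \eqref{eq:risk} then differ by at most $\varepsilon V$. Using \eqref{eq:bounded} and $\varepsilon V\leqslant1$, we obtain
\[
\cR(s)-\cR_n(s)\leqslant\varepsilon V\big(2\|s\|_{\hat p}+\varepsilon V+2\big)\leqslant C\sqrt\Lambda\,\varepsilon V\leqslant L_0^3V/\sqrt n .
\]

(b) By \eqref{eq:risk}, $\cR_n(s)$ is the average of the i.i.d.\ variables $f_1(x_i)+f_2(x_i)$, where
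\[
f_1(x)=\int_\delta^T\E_\xi|s(\mu_tx+\sigma_t\xi,t)|^2dt,\qquad f_2(x)=2\int_\delta^T\E_\xi\dv s(\mu_tx+\sigma_t\xi,t)\,dt .
\]
We have $0\leqslant f_1\leqslant CTV^2$, $\E_pf_1=\|s\|_p^2\leqslant C\Lambda$ and $|f_2|\leqslant2TV$. These variables thus have mean $\cR(s)$, variance at most $CL_0^2V^2$, and absolute value at most $CL_0V\sqrt n$. Bernstein's inequality bounds the deviation by $CL_0^2V/\sqrt n$ with probability at least $1-1/n$. \qed

\subsection{Proof of Proposition~\ref{prop:approx}}

We use the Fourier construction of \citet{barron} and \citet{klusowski}. Let $F$ be given by Lemma~\ref{lem:fourier}, and let $R=L_0+3$. Each coordinate of $F(v)$ is a mixture of ridge functions $g(\bar\omega\cdot v)$, where $\bar\omega=\omega/|\omega|$ and $g(u)=\cos(|\omega|u+\varphi)$ for some phase $\varphi$. For $|u|\leqslant R$,
\[
g(u)=g(-R)+g'(-R)(u+R)_++\int_{-R}^Rg''(u')(u-u')_+\,du' .
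\]
Moreover, $u_+=(\phi(u)+\alpha\phi(-u))/(1-\alpha^2)$ and $1=\phi(1)$. On the ball $|v|\leqslant R$, the function $F$ therefore coincides with
\[
\widetilde F=\int\bar a\,\phi(\bar w\cdot z)\,\Pi(d\bar a,d\bar w),
\]
where $\Pi$ is a nonnegative measure on the product of the unit spheres. Its mass is at most $M=L_0^CN_\nu(\sqrt{t_0})^{1/2}t_0^{-3/2}$. Since $N_\nu(h)\leqslant(3/h)^d$, we have $M\leqslant L_0^C\delta^{-(d+6)/4}$. The point $(Y_t,\vartheta_t)$ leaves the ball only if $|\xi|>L_0$, and $|F|+|\widetilde F|\leqslant CM|z|$ everywhere. Gaussian tails give $\|F-\widetilde F\|_\nu^2\leqslant CTM^2e^{-L_0^2/4}\leqslant1/n$.

Let $\zeta=(\delta/n)^{d+2}$. The product of spheres has dimension $2d$, and $m\geqslant\zeta^{-2d-1}$. A union bound over a $\zeta/2$-net shows that the random directions form a $\zeta$-net with probability at least $1-C\zeta^{-2d}e^{-c/\zeta}\geqslant1-1/n$. On this event, move the mass of $\Pi$ to the nearest directions, and call the resulting weights $\beta$. Then $|\beta|_1\leqslant M$ and $|s_\beta-\widetilde F|\leqslant2\zeta M|z|$, so $\|s_\beta-\widetilde F\|_\nu\leqslant C\zeta M\sqrt T\leqslant1/n$. The triangle inequality and Lemma~\ref{lem:fourier} conclude the proof. \qed

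\subsection{Proof of Proposition~\ref{prop:dynamics}}

Write $\E_k$ for expectation given the draws before step $k$, and set
\[
V=|\beta^\circ|_1,\qquad\tau_K=\sum_{k<K}\eta_k,\qquad B_K=\sum_{k<K}\eta_k\beta_k,\qquad\bar\beta_K=B_K/\tau_K .
\]
By \eqref{eq:hyp}, $\eta\leqslant\Delta$ and $\eta(1+V)\leqslant2\Delta$. Also $\tau_1=\eta_0=\eta$.

Apply Proposition~\ref{prop:noise} with $A=\bar a_\ell\bar a_\ell^\top$ and $W=\bar w_\ell\bar w_\ell^\top$. Draws in the support of $\UU$ have $|\xi|\leqslant3$ and are retained, and $|\phi(u)|\geqslant\alpha|u|$. Hence, in every state,
\begin{equation}\label{eq:floor}
\E_k\gamma_{k,\ell}^2\geqslant c/\Lambda\geqslant L^{-2}.
\end{equation}

\paragraph{Step 1: a pathwise bound.} On a retained draw, $2\beta_k\cdot\gamma_k=2(r_k-\xi_k)\cdot r_k\geqslant|r_k|^2-L^2$. The resulting inequality also holds on a discarded draw. By \eqref{eq:crude} and the cap, $\eta_k\sum_\ell\beta_{k,\ell}\gamma_{k,\ell}^2\leqslant|r_k|^2/2$. Expanding \eqref{eq:radial} and summing over $\ell$ and $k$ gives
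\begin{equation}\label{eq:path}
|\beta_K|_1+\frac12\sum_{k<K}\eta_k|r_k|^2\leqslant1+L^2\tau_K .
\end{equation}

\paragraph{Step 2: the gradient at the averaged iterate.} Fix $\ell$. Let $u_k=\eta_k\gamma_{k,\ell}\in[-1/2,1/2]$ and
\[
D_K=-2\sum_{k<K}\big[\log(1-u_k)+\E_ku_k\big].
\]
Since $\nabla Q$ is affine, $\sum_{k<K}\E_ku_k=\tau_K\partial_\ell Q(\bar\beta_K)$. Taking logarithms in \eqref{eq:radial} yields the exact identity
\begin{equation}\label{eq:identity}
2\tau_K\,\partial_\ell Q(\bar\beta_K)=\log(\beta_{0,\ell}/\beta_{K,\ell})-D_K .
\end{equation}
For $|u|\leqslant1/2$, we have
\[
\sqrt{1-u}\leqslant1-u/2-u^2/16,\qquad e^{u-u^2}\leqslant1+u,\qquad-\log(1-u)\leqslant u+u^2 .
\]
The first two inequalities show that the processes
\[
\exp\Big(-\frac{D_K}4+\frac1{16}\sum_{k<K}\E_ku_k^2\Big)
\qquad\text{and}\qquad
\exp\Big(\sum_{k<K}(u_k-\E_ku_k-u_k^2)\Big)
\]
are supermartingales. By Ville's inequality, with probability at least $1-2/n$, they stay below $mn$ for all $K$ and all $\ell$. We work on this event. Using \eqref{eq:floor} for the lower bound and the third inequality for the upper bound,
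\begin{equation}\label{eq:D}
\frac1{4L^2}\sum_{k<K}\eta_k^2-4\log(mn)\leqslant D_K\leqslant4\sum_{k<K}u_k^2+2\log(mn).
\end{equation}
By \eqref{eq:crude} and \eqref{eq:path}, $\sum_{k<K}u_k^2\leqslant8\eta L^2(1+L^2\tau_K)$. Moreover,
\[
\log(\beta_{K,\ell}/\beta_{0,\ell})\leqslant5L+\log(1+L^2\tau_K)\leqslant CL+\eta\tau_K .
\]
Inserting these bounds in \eqref{eq:identity}, we obtain, for all $K\geqslant1$ and all $\ell$,
\begin{equation}\label{eq:dual}
\partial_\ell Q(\bar\beta_K)\geqslant-C\big(\eta L^4+L/\tau_K\big).
\end{equation}

\paragraph{Step 3: the average path norm.} We prove by induction on $K$ that
\begin{equation}\label{eq:boot}
\eta L^4|B_K|_1\leqslant\tau_K/2 .
\end{equation}
This is trivial for $K=0$. Let $K\geqslant1$, and assume that it holds at all indices $k<K$.

The definition of the cap gives $\eta_j\geqslant\eta(1-\eta L^4|\beta_j|_1)$. Multiplying by $\eta_j$ and summing, we get $\sum_{j<k}\eta_j^2\geqslant\eta\tau_k/2$ for $k<K$. Since $\tau_{k+1}\leqslant2\tau_k$ for $k\geqslant1$, it follows that $\sum_{j\leqslant k}\eta_j^2\geqslant\eta\tau_{k+1}/4$. This also holds for $k=0$. Hence \eqref{eq:D} gives $D_{k+1}\geqslant2\lambda\tau_{k+1}-4\log(mn)$. As $\beta_{k+1,\ell}\geqslant\beta_{k,\ell}/4$, identity \eqref{eq:identity} implies
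\[
\partial_\ell Q(\bar\beta_{k+1})\leqslant-\lambda+\frac1{2\tau_{k+1}}\log\frac4{mn\beta_{k,\ell}} .
\]
Multiply by $\beta_{k,\ell}$, use $x\log(a/x)\leqslant a$, and sum over $\ell$:
\begin{equation}\label{eq:slack}
\beta_k\cdot\nabla Q(\bar\beta_{k+1})\leqslant-\lambda|\beta_k|_1+1/\tau_{k+1}.
\end{equation}
Inequalities \eqref{eq:dual} and \eqref{eq:slack} play the role of the optimality conditions of an $\ell_1$-penalized problem.

Observe that $\tau_k(\bar\beta_{k+1}-\bar\beta_k)=\eta_k(\beta_k-\bar\beta_{k+1})$. Using the convexity of $Q$ twice, with the convention $\tau_0Q(\bar\beta_0)=0$,
\begin{align*}
\tau_{k+1}Q(\bar\beta_{k+1})-\tau_kQ(\bar\beta_k)
&\leqslant\eta_k\big[Q(\bar\beta_{k+1})+(\beta_k-\bar\beta_{k+1})\cdot\nabla Q(\bar\beta_{k+1})\big]\\
&\leqslant\eta_k\big[Q(\beta^\circ)+(\beta_k-\beta^\circ)\cdot\nabla Q(\bar\beta_{k+1})\big].
\end{align*}
We sum over $k<K$ and apply \eqref{eq:dual} and \eqref{eq:slack}. Since
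\[
\sum_{k<K}\frac{\eta_k}{\tau_{k+1}}\leqslant1+\log\frac{\tau_K}\eta\leqslant3L+\eta\tau_K,
\]
we arrive at
\[
\tau_KQ(\bar\beta_K)+\lambda|B_K|_1\leqslant\tau_KQ(\beta^\circ)+CL^4\eta(1+V)(\tau_K+1/\eta).
\]
By \eqref{eq:hyp}, the left side is at least $\tau_KQ_*+\lambda|B_K|_1/2$. Therefore
\begin{equation}\label{eq:norm}
\eta|B_K|_1\leqslant CL^6\Delta(\tau_K+1/\eta).
\end{equation}
If $\tau_K\geqslant1/(\eta L^7)$, this gives $\eta L^4|B_K|_1\leqslant CL^{17}\Delta\tau_K\leqslant\tau_K/2$. Otherwise, \eqref{eq:path} gives $\eta L^4|B_K|_1\leqslant\eta L^4(1+L^2\tau_K)\tau_K\leqslant\tau_K/2$. The induction is complete, and \eqref{eq:norm} holds for all $K$.

For $K\geqslant\eta^{-2}$, we have $\tau_K+1/\eta\leqslant2\eta K$, so $|B_K|_1\leqslant CL^6\Delta K$. Each capped step contributes exactly $L^{-4}$ to $|B_K|_1$. Thus
\begin{equation}\label{eq:counts}
\#\{k<K\text{ capped}\}\leqslant CL^{10}\Delta K,\qquad\sum_{k<K\text{ uncapped}}\eta|\beta_k|_1\leqslant CL^6\Delta K .
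\end{equation}

\paragraph{Step 4: the individual iterates.} Consider the relative entropy
\[
\Phi_k=\sum_\ell\big[\beta_{k,\ell}-\beta_\ell^\circ+\beta_\ell^\circ\log(\beta_\ell^\circ/\beta_{k,\ell})\big]\geqslant0 .
\]
Since $V\leqslant1/\eta$, we have $\Phi_0\leqslant CL(1+V)$. Let $r_k^\circ$ be the residual of $s_{\beta^\circ}$ on draw $k$, set to zero if the draw is discarded. Then
\[
2(\beta_k-\beta^\circ)\cdot\gamma_k=2(r_k-r_k^\circ)\cdot r_k\geqslant|r_k|^2-|r_k^\circ|^2 .
\]
Put $\rho_k=4L^2\eta_k(|\beta_k|_1+2V)$, so that $\rho_k\leqslant1/2$. Using $-\log(1-u)\leqslant u+u^2$ and \eqref{eq:crude},
\begin{align*}
\Phi_{k+1}-\Phi_k&\leqslant-2\eta_k(\beta_k-\beta^\circ)\cdot\gamma_k+\eta_k^2\sum_\ell(\beta_{k,\ell}+2\beta_\ell^\circ)\gamma_{k,\ell}^2\\
&\leqslant\eta_k\big[|r_k^\circ|^2-(1-\rho_k)|r_k|^2\big]\leqslant\eta X_k,
\end{align*}
where $X_k=|r_k^\circ|^2-\mathbf 1_{k\text{ uncapped}}(1-\rho_k)|r_k|^2$. For $K\geqslant\eta^{-7}$, it follows that $\sum_{k<K}X_k\geqslant-\Phi_0/\eta\geqslant-\Delta K$.

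By \eqref{eq:crude} and its analogue for $r_k^\circ$, we have $|X_k|\leqslant\eta^{-2}$. Azuma's inequality and a union bound over $K$ show that, with probability at least $1-2/n$, for all $K\geqslant\eta^{-7}$,
\[
\sum_{k<K}(X_k-\E_kX_k)\leqslant2\eta^{-2}\sqrt{2K\log(nK^2)}\leqslant\eta K\leqslant\Delta K .
\]
Hence $\sum_{k<K}\E_kX_k\geqslant-2\Delta K$.

Now $\E_k|r_k^\circ|^2\leqslant d+2Q(\beta^\circ)\leqslant d+2$, so $\E_kX_k\leqslant C$ on capped steps. On uncapped steps, we use $Q(\beta_k)-Q(\beta^\circ)\geqslant E_k-\eta|\beta_k|_1-\Delta$ and $E_k\geqslant0$ to get
\[
\E_kX_k=\rho_k\E_k|r_k^\circ|^2-2(1-\rho_k)\big(Q(\beta_k)-Q(\beta^\circ)\big)\leqslant-E_k+CL^2\big(\eta|\beta_k|_1+\Delta\big).
\]
Summing over $k<K$ and applying \eqref{eq:counts} proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

We may assume $\cA_\nu(\eta)\leqslant L^{-19}$, since the claims are otherwise trivial. In particular, $\eta\leqslant L^{-19}$. Since $|s_\beta|\leqslant|\beta|_1|z|$ and $\eta\geqslant e^{-L}$, Gaussian tails give
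\begin{equation}\label{eq:trunc}
\Big|Q(\beta)-\frac{\cR_n(s_\beta)}{2\Lambda}\Big|\leqslant C(1+|\beta|_1)^2e^{-L^2/4}\leqslant\eta^2\qquad\text{if }|\beta|_1\leqslant\eta^{-2}.
\end{equation}
Let $\beta^\circ$ attain $\cA_\nu(\eta)$, and set $Q_*=\cR_\nu(s^\nu)/(2\Lambda)-\eta^2\leqslant0$. We work on the event $\Sigma_n\succeq\Sigma/2$. When $\nu=p$, we also work on both events of Proposition~\ref{prop:gap}. Part (b) applies to $\beta^\circ$, which then depends only on the directions and satisfies $|\beta^\circ|_1\leqslant1/\eta\leqslant\sqrt n$. In this case, $\eta\geqslant L^6/\sqrt n$ implies
\begin{equation}\label{eq:compare}
L_0^3/\sqrt n\leqslant\lambda/d .
\end{equation}

We first check \eqref{eq:hyp}. If $|\beta|_1\geqslant d/\lambda$, it follows from $Q\geqslant-d/2$. If $|\beta|_1<d/\lambda$, then $|\beta|_1\leqslant\eta^{-2}$, and by \eqref{eq:trunc} it suffices to show that
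\[
\cR_n(s_\beta)\geqslant\cR_\nu(s^\nu)-\lambda|\beta|_1 .
\]
This is immediate if $\nu=\hat p$ or if $\cR_n(s_\beta)>d\Lambda$. In the remaining case, it follows from Proposition~\ref{prop:gap}(a), \eqref{eq:compare} and $\cR(s_\beta)\geqslant\cR(s^p)$.

Next, $\cR_n(s_{\beta^\circ})-\cR_\nu(s^\nu)\leqslant\cA_\nu(\eta)$, by \eqref{eq:risk} and, for $\nu=p$, by Proposition~\ref{prop:gap}(b). With \eqref{eq:trunc}, this gives $\Delta\leqslant3\cA_\nu(\eta)\leqslant L^{-18}$. Proposition~\ref{prop:dynamics} therefore applies.

Let $k$ be uncapped, so that $|\beta_k|_1\leqslant1/(\eta L^4)$. By \eqref{eq:trunc},
\[
\cR_n(s_k)\leqslant\cR_\nu(s^\nu)+2\Lambda\big(E_k-\eta|\beta_k|_1\big).
\]
If $E_k\leqslant1/2$, the right side is at most $d\Lambda$. We deduce $\cR_\nu(s_k)-\cR_\nu(s^\nu)\leqslant2\Lambda E_k$, directly for $\nu=\hat p$ and by Proposition~\ref{prop:gap}(a) for $\nu=p$. Then \eqref{eq:girsanov} gives
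\[
\min\{1,\KL(\nu_\delta\|q_k)\}\leqslant2\Lambda E_k+Cn^{-2}.
\]
This inequality is trivial when $E_k>1/2$. Bounding the contribution of each capped step by $1$, Proposition~\ref{prop:dynamics} yields $\mathrm{Err}_K(\nu)\leqslant CL^{11}\cA_\nu(\eta)+Cn^{-2}$ for all $K\geqslant\eta^{-7}$, as well as the bound on capped steps. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

For (ii), apply Proposition~\ref{prop:approx} with $\nu=\hat p$ and $t_0=\delta$. Since $N_{\hat p}\leqslant n$, we get $\cA_{\hat p}(\eta)\leqslant L^C\eta\sqrt n\,\delta^{-3/2}+C/n$.

For (i), convolution does not increase Fisher information, so $J(p_t)\leqslant e^{2t}J(p)\leqslant C$ for $t\leqslant1/2$. Also $N_p(\sqrt{t_0})\leqslant Ct_0^{-d/2}$. Proposition~\ref{prop:approx} gives
\[
\cA_p(\eta)\leqslant C(t_0-\delta)+C/n+L^C\eta\,t_0^{-(d+6)/4}.
\]
Choose $t_0=\max\{\delta,\eta^{4/(d+10)}\}$, which is at most $1/2$. As $1/n\leqslant\eta$, we obtain $\cA_p(\eta)\leqslant L^C\eta^{4/(d+10)}$. Both claims now follow from Theorem~\ref{thm:oracle}. \qed

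\subsection{Proof of Theorem~\ref{thm:full}}

Fix a sample for which $\Sigma_n\succeq\Sigma/2$ and Proposition~\ref{prop:gap}(a) holds. Let $H_k$ be the indicator that $k$ is a spike. Let $I_k$ be the indicator that $k$ is not a spike and $\eta|\theta_k|^2\geqslant L_0^{2d+4}$. By Lemma~\ref{lem:spike}, whenever $I_k=1$, the conditional probability that $H_{k+1}=1$ is at least $\pi_0=c/\Lambda$. In that case $\E_ke^{-H_{k+1}}\leqslant e^{-\pi_0/2}$. The process
\[
\exp\Big(\sum_{k<K}I_k\big(\pi_0/2-H_{k+1}\big)\Big)
\]
is therefore a supermartingale. By Ville's inequality, with probability at least $1-1/n$, for all $K$,
\[
\sum_{k<K}(I_k+H_k)\leqslant\frac2{\pi_0}(S_K+\log n)+S_K\leqslant L_0^2(S_K+L_0).
\]
If $I_k=H_k=0$, then $\cR_n(s_k)\leqslant d\Lambda$ and $V(\theta_k)\leqslant|\theta_k|^2/2\leqslant L_0^{2d+4}/\eta\leqslant\sqrt n/L_0^3$. Proposition~\ref{prop:gap}(a) gives \eqref{eq:full}.

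For the last assertion, \eqref{eq:full} implies $\cR_n(s_k)\geqslant\cR(s^p)-1$, so
\[
\cR_n(s_k)-\cR_n(s^{\hat p})\geqslant\|s^{\hat p}\|_{\hat p}^2-\|s^p\|_p^2-1 .
\]
We have $J(p_t)\leqslant C$ for $t\leqslant1/2$ and $J(p_t)\leqslant d/\sigma_t^2$ for all $t$, hence $\|s^p\|_p^2\leqslant dT+C$. The differential entropy $\mathrm{Ent}$ satisfies de Bruijn's identity $\frac d{dt}\mathrm{Ent}(\hat p_t)=J(\hat p_t)-d$. Moreover, $\mathrm{Ent}(\hat p_T)\geqslant-C$, and $\mathrm{Ent}(\hat p_\delta)\leqslant\log n+\frac d2\log(4\pi e\delta)$ because $\hat p_\delta$ is a mixture of $n$ Gaussians of variance at most $2\delta$. Integrating over $[\delta,T]$ gives
\[
\|s^{\hat p}\|_{\hat p}^2\geqslant dT-\log(n\delta^{d/2})-C,
\]
which completes the proof. \qed

\end{document}
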